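# On Minimax Regret in Double Shrinkage Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint estimation, under squared error loss, of $p$ normal means and their unequal, unknown variances, when each variance is estimated on the same fixed number $m$ of degrees of freedom. Jing, Li, Pan and Zhou (2016) showed under three moment conditions that tuning by Stein's unbiased risk estimate (SURE) asymptotically matches the best linear shrinkage rule. We construct an explicit estimator that competes with the best of all permutation equivariant estimators. Its oracle inequality holds for every $p\ge2$ and every parameter vector. Up to logarithmic factors, the remainder equals the minimax regret over a neighborhood of that vector in which the variances may decrease freely. Asymptotic optimality follows from a bounded empirical moment of any positive order for the means and of any order above four for the standard deviations. For these moment classes we find the minimax rate up to logarithmic factors. Under the conditions of Jing et al., with a moment of order at most $8/3$ for the means, it is $p^{-2/5}$.

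KEY WORDS: Compound decision; Double shrinkage; Minimax regret; Oracle inequality; Unknown variances.

## 1 Introduction

Let $X_i\sim N(\theta_i,\sigma_i^2)$ and $S_i\sim\sigma_i^2\chi_m^2$, $i=1,\dots,p$, be independent, where $m$ is fixed and $p$ is large. The task is to estimate all the $\theta_i$'s and $\sigma_i^2$'s. When the variances are known and equal, the benefit of pooling the coordinates goes back to Robbins (1951) and James and Stein (1961). Regret bounds for that case were developed by Zhang (1997), Brown and Greenshtein (2009), Jiang and Zhang (2009), Polyanskiy and Wu (2021), and Chen and Wu (2026). Greenshtein and Ritov (2009), Han and Niles-Weed (2024), and Liang and Han (2025) compared the best coordinatewise rule with the best permutation equivariant one. For known but unequal variances, SURE estimators were studied by Xie, Kou and Brown (2012) and Ghosh et al. (2025).

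Jing, Li, Pan and Zhou (2016) carried the SURE approach over to unknown variances. Their estimator shrinks both $X_i$ and $S_i/m$ linearly. Their main theorem states that, under the moment conditions (C1)–(C3) recalled in Section 4, it is asymptotically as good as any rule of that form. Nonparametric methods for the same model appear in Gu and Koenker (2017), Ho (2025), and Zhao and Sugasawa (2026). The closest result is Theorem 4.2 of Ho (2025), which gives regret $1/p$, up to logarithms, for both means and variances. It assumes independent and identically distributed parameters, tails of exponential type, a known positive lower bound on the variances, and $m\ge5$. This leaves open what can be achieved for fixed parameters under moment conditions alone, or under no conditions.

Our answer has three parts.

(i) For every parameter vector, one estimator attains the risk of the best permutation equivariant estimator up to an explicit remainder. The remainder counts the parameters in dyadic boxes of the $(\theta,\sigma)$ half-plane.

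(ii) Up to logarithmic factors, no estimator has a smaller remainder uniformly over a neighborhood of the vector. In this neighborhood each mean may move by two standard deviations, and each standard deviation may decrease freely or grow by a factor of four.

(iii) Over moment classes the same estimator attains the minimax regret up to logarithmic factors, without knowing the class. It also has the optimality property proved by Jing et al., with (C2) removed and (C1) and (C3) weakened.

Our results are theoretical. We report no numerical study, and we do not determine the exact powers of $\log p$.

Section 2 defines the estimator and states the oracle inequality. Section 3 gives the lower bound, and Section 4 treats moment conditions. Section 5 contains the proofs.

## 2 Nonparametric estimation of means and variances

Throughout, $p\ge2$ and $m\ge1$ are integers and $d=m+1$. The parameters $\eta_i=(\eta_{i1},\eta_{i2})=(\theta_i,\sigma_i^2)\in\mathbb R\times(0,\infty)$ are fixed. As in Jing et al. (2016), the loss is
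$$
l_p(\boldsymbol\eta,\tilde{\boldsymbol\eta})=\frac1p\sum_{i=1}^p\left[(\tilde\theta_i-\theta_i)^2+(\tilde\sigma_i^2-\sigma_i^2)^2\right].
$$
Its expectation is $R_p=R_{1,p}+R_{2,p}$. The index $k=1$ always refers to the means and $k=2$ to the variances.

An estimator is *separable* if $\tilde\eta_i=\delta(X_i,S_i)$ for a single function $\delta$. It is *equivariant* if permuting the pairs $(X_i,S_i)$ permutes the estimates in the same way. Let $R^{sep}(\boldsymbol\eta)\ge R^{eq}(\boldsymbol\eta)$ be the smallest risks at $\boldsymbol\eta$ in these two classes, with components $R_k^{sep}$ and $R_k^{eq}$. All the SURE estimators of Jing et al. are equivariant.

Write $Y_i=(X_i,\sqrt{S_i})$ and $y=(x,r)\in\mathbb R\times(0,\infty)$. Let $\lambda(dy)=w(r)\,dx\,dr$, where $w(r)=2^{1-m/2}r^{m-1}/\{\sqrt{2\pi}\,\Gamma(m/2)\}$. The density of $Y_i$ with respect to $\lambda$ is
$$
\varphi_i(y)=\sigma_i^{-d}\exp\left\{-\frac{(x-\theta_i)^2+r^2}{2\sigma_i^2}\right\}.
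$$
Put $f=\sum_i\varphi_i$, $\xi_{i1}(y)=\theta_i-x$ and $\xi_{i2}(y)=\sigma_i^2$, and define
$$
T_kg(x,r)=\int_r^\infty\partial_x^{\,2-k}g(x,t)\,t\,dt,\qquad k=1,2.
$$
Integration gives $T_k\varphi_i=\xi_{ik}\varphi_i$. This is the Tweedie-type formula of Ho (2025, Theorem 4.1); see also Kwon and Zhao (2023) and Zhao and Sugasawa (2026). Hence the total risk of estimating each $\xi_{ik}(Y_i)$ by $v(Y_i)$ equals, apart from a term free of $v$,
$$
\int(v^2f-2vT_kf)\,d\lambda. \tag{1}
$$
The best separable rule is therefore
$$
\eta_i^{sep}=\big(X_i+u_1(Y_i),\,u_2(Y_i)\big),\qquad u_k=T_kf/f.
$$
The SURE method estimates (1) without bias for linear rules and then minimizes. We instead insert a smoothed estimate of $f$ into (1) and minimize over all functions $v$.

Let $\tau\ge0$ be a known lower bound for the $\sigma_i$'s. The main case is $\tau=0$, which imposes no restriction. Let $L=\lceil30\log p\rceil$. If $\tau=0$, set $r_n=(1+1/L)^n$ for $n\in\mathbb Z$. If $\tau>0$, set $r_n=\tau\{(1+1/L)^n-1\}$ for $n\ge0$.

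Cut each row $\{r_n<r\le r_{n+1}\}$ into half-open squares, starting from $x=0$, and call these squares *cells*. A cell $B$ in row $n$ has side $h_B=\rho_B/L$, where $\rho_B=r_n+\tau$. Let $B(y)$ be the cell containing $y$.

On each cell consider the polynomials of degree less than $L$ in each variable. Let $\Pi$ be the cellwise orthogonal projection onto them in $L^2(\lambda)$. Let $K(y,y')$ be its kernel, which vanishes unless $B(y)=B(y')$. Define
$$
\hat f_i(y)=\sum_{j\ne i}K(y,Y_j),\qquad Z_i(y)=\sum_{j\ne i}1\{Y_j\in B(y)\},
$$
$$
D_i(y)=\max\left\{\hat f_i(y),\ \frac{1+Z_i(y)}{e^4\lambda(B(y))}\right\},\qquad \hat u_{ik}=\frac{T_k\hat f_i}{D_i},
$$
where derivatives are taken inside cells. Our estimator $\hat{\boldsymbol\eta}$ is
$$
\hat\theta_i=X_i+\hat u_{i1}(Y_i),\qquad \hat\sigma_i^2=\hat u_{i2}(Y_i). \tag{2}
$$

**Remark.** Regularized ratios of density estimates are familiar from Zhang (1997). In (2) the bandwidth is proportional to $\sqrt{S_i}+\tau$, and the floor in the denominator is a local count. Replacing $\hat\sigma_i^2$ by its positive part can only reduce the loss.

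To describe the remainder, partition the $(\theta,\sigma)$ half-plane into the *boxes*
$$
Q=[l2^j,(l+1)2^j)\times(2^{j-1},2^j],\qquad j,l\in\mathbb Z.
$$
Call $\sigma_Q=2^j$ the scale of $Q$, and let $N_Q=\#\{i:(\theta_i,\sigma_i)\in Q\}$. With $\sigma_Q/0=\infty$, put
$$
\psi_Q=\min\{N_Q^{1/d},\,\sigma_Q/\tau\},\qquad \Psi_k^\tau(\boldsymbol\eta)=\sum_Q\sigma_Q^{2k}\psi_Q.
$$
For $\tau=0$ we write
$$
\Psi(\boldsymbol\eta)=\Psi_1^0+\Psi_2^0=\sum_Q(\sigma_Q^2+\sigma_Q^4)\,N_Q^{1/(m+1)}.
$$

**Theorem 1.** *There is a constant $C$, depending only on $m$, such that for all $p\ge2$, all $\tau\ge0$ and all $\boldsymbol\eta$ with $\min_i\sigma_i\ge\tau$,*
$$
R_{1,p}(\boldsymbol\eta,\hat{\boldsymbol\eta})\le R_1^{eq}+\frac{C(\log p)^8}{p}\Psi_1^\tau,\qquad
R_{2,p}(\boldsymbol\eta,\hat{\boldsymbol\eta})\le R_2^{eq}+\frac{C(\log p)^5}{p}\Psi_2^\tau.
$$
*In particular, the estimator with $\tau=0$ satisfies, for every $\boldsymbol\eta$,*
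$$
R_p(\boldsymbol\eta,\hat{\boldsymbol\eta})\le R^{eq}(\boldsymbol\eta)+C(\log p)^8\,\Psi(\boldsymbol\eta)/p.
$$

**Remark.** The case $\tau>0$ permits a direct comparison with Ho (2025). Suppose that the parameters are independent draws from a law with $\sigma\ge\tau$, under which $|\theta|$ and $\sigma$ have tails $O(\exp(-ct^{1/g_1}))$ and $O(\exp(-ct^{1/g_2}))$. Summing over scales gives
$$
\Psi_k^\tau\le C\tau^{-1}(\max_i\sigma_i)^{2k}\,(\max_i|\theta_i|+\max_i\sigma_i).
$$
Also, $ER_k^{sep}$ is at most the Bayes risk. So the empirical Bayes regret of (2) is $O((\log p)^\kappa/p)$ for every $m\ge1$. Here $\kappa=8+2g_2+g_1\vee g_2$ for the means and $\kappa=5+4g_2+g_1\vee g_2$ for the variances. These are smaller than Ho's exponents $6\tilde g+8g_2+6$ and $4\tilde g+8g_2+5$, where $\tilde g=g_1\vee(g_2+1/2)$.

## 3 Local minimax regret

In this section and the next, $\tau=0$. For a parameter set $\Theta$, let
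$$
\underline{\mathcal R}(\Theta)=\inf_{\tilde{\boldsymbol\eta}}\sup_{\boldsymbol\eta\in\Theta}\{R_p(\boldsymbol\eta,\tilde{\boldsymbol\eta})-R^{sep}(\boldsymbol\eta)\},\qquad
\overline{\mathcal R}(\Theta)=\sup_{\boldsymbol\eta\in\Theta}\{R_p(\boldsymbol\eta,\hat{\boldsymbol\eta})-R^{eq}(\boldsymbol\eta)\}.
$$
The infimum is over all estimators, including those designed for $\Theta$. The minimax regret against either oracle lies between these two numbers. Define the neighborhood
$$
\mathcal N(\boldsymbol\eta)=\{\boldsymbol\eta':\ |\theta_i'-\theta_i|\le2\sigma_i,\ \ 0<\sigma_i'\le4\sigma_i\ \text{ for all }i\}.
$$
The next theorem shows that $\Psi$ gives the minimax regret on each such neighborhood, up to logarithms.

**Theorem 2.** *There are constants $c,C>0$, depending only on $m$, such that for all $p\ge2$ and all $\boldsymbol\eta$,*
$$
\frac{c\,\Psi(\boldsymbol\eta)}{p(\log p)^{3/2}}\le\underline{\mathcal R}(\mathcal N(\boldsymbol\eta))\le\overline{\mathcal R}(\mathcal N(\boldsymbol\eta))\le\frac{C(\log p)^8\,\Psi(\boldsymbol\eta)}{p}.
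$$

Informally, the exponent $1/(m+1)$ arises as follows. Among $N$ coordinates with standard deviation $\sigma$, about $N^{1/d}$ have $\sqrt{S_i}\le\sigma N^{-1/d}$. They resemble coordinates whose variance really is that small. An oracle knows the means of the latter and can use $X_i$ to tell the two kinds apart. A statistician has too few observations at this resolution to learn those means.

## 4 Double shrinkage under moment conditions

Jing et al. (2016) assume that the following averages remain bounded as $p\to\infty$:

- **(C1)** $p^{-1}\sum_i\sigma_i^8$,
- **(C2)** $p^{-1}\sum_i\theta_i^2\sigma_i^2$,
- **(C3)** $p^{-1}\sum_i|\theta_i|^{2+\delta}$, for some $\delta>0$.

For $a,b,\delta,M>0$, we accordingly consider
$$
\Theta_p(a,b,M)=\Big\{\boldsymbol\eta:\ \frac1p\sum_i(|\theta_i|^a+\sigma_i^b)\le M\Big\},
$$
$$
\Theta_p^*(\delta,M)=\Big\{\boldsymbol\eta:\ \frac1p\sum_i(\sigma_i^8+\theta_i^2\sigma_i^2+|\theta_i|^{2+\delta})\le M\Big\}.
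$$

**Theorem 3.** *With constants $c,C>0$ not depending on $p$,*
$$
c\,p^{-\gamma}\le\underline{\mathcal R}(\Theta)\le\overline{\mathcal R}(\Theta)\le C\,p^{-\gamma}(\log p)^9
$$
*in each of the following cases.*

*(i) $\Theta=\Theta_p(a,b,M)$ with $b>4$, and*
$$
\gamma=\min\left\{\frac m{m+1},\ \frac{\bar a(b-4)}{\bar ab+b-\bar a}\right\},\qquad \bar a=\min(a,b).
$$

*(ii) $\Theta=\Theta_p^*(\delta,M)$, and*
$$
\gamma=\max\left\{\frac25,\ \frac{4\bar a}{7\bar a+8}\right\},\qquad \bar a=\min(2+\delta,8).
$$
*In particular, $\gamma=2/5$ when $\delta\le2/3$.*

*By contrast, $\underline{\mathcal R}(\Theta)$ is bounded away from zero for $\Theta=\Theta_p(a,4,M)$ and for $\Theta=\{\boldsymbol\eta:\max_i\sigma_i\le1\}$.*

For known equal variances and an $a$th moment bound, the exponent is $a/(a+1)$ (Jiang and Zhang, 2009; Liang and Han, 2025). The second term in (i) tends to this value as $b\to\infty$. The last assertion shows that neither $b>4$ nor the restriction on the means can be dropped.

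We now return to linear shrinkage. Consider the rules
$$
\tilde\theta_i=t_1X_i+c_1,\qquad\tilde\sigma_i^2=t_2S_i/m+c_2,\qquad t_1,t_2\in[0,1],\quad c_1,c_2\in\mathbb R. \tag{3}
$$
Let $R^{lin}$ be the infimum of their risks, so that $R^{lin}\ge R^{eq}$. Let $l_p^{lin}$ be the infimum of their realized losses. This is a lower bound for the loss of (3) under any data-dependent tuning.

**Theorem 4.** *Suppose that $\limsup_p p^{-1}\sum_i(|\theta_i|^a+\sigma_i^b)<\infty$ for some $a>0$ and $b>4$. Then, as $p\to\infty$,*
$$
E|l_p(\boldsymbol\eta,\hat{\boldsymbol\eta})-R^{eq}|\to0,\qquad E(R^{lin}-l_p^{lin})_+\to0.
$$
*Consequently $E\{l_p(\boldsymbol\eta,\hat{\boldsymbol\eta})-l_p^{lin}\}_+\to0$.*

Thus $\hat{\boldsymbol\eta}$ satisfies the loss and risk conclusions of Theorems 2, 4 and 6 of Jing et al. under weaker conditions.

The gain over their estimators can be of constant order. For example, let $\sigma_i=1$ and let $\theta_i$ alternate between 0 and 1. The best separable rule for the means is then bounded and nonconstant, so it is not affine. For even $p$, the difference $R^{lin}-R^{sep}$ is therefore a positive constant that does not depend on $p$.

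## 5 Proofs

We begin with notation and some elementary facts. Constants $c,C$ depend only on $m$, except in the proofs of Theorems 3 and 4, where they may also depend on the moment class. Fix $k\in\{1,2\}$, and write $i\in Q$ if $(\theta_i,\sigma_i)\in Q$. Let $\sigma_*=\max_i\sigma_i$. Every occupied box has $\psi_Q\ge1$, so $\sigma_*^{2k}\le\Psi_k^\tau$.

Let $E_i=\{y:|y-(\theta_i,0)|\le\sqrt L\sigma_i\}$. Then
$$
P(Y_i\notin E_i)=P(\chi_d^2>L)\le Cp^{-10},\qquad \varphi_i\le\sigma_i^{-d}p^{-15}\ \text{ outside }E_i. \tag{4}
$$
By Jensen's inequality, for $1\le q\le4$,
$$
\sum_iE|u_k(Y_i)|^q\le\sum_iE|\xi_{ik}(Y_i)|^q\le C\sum_i\sigma_i^{kq}. \tag{5}
$$
Since $d\ge2$, summing two geometric series gives, for $N>0$ and $0<t\le\infty$,
$$
\sum_{\ell\in\mathbb Z:\,2^\ell\le t}2^\ell\min(1,N2^{-\ell d})\le C\min(N^{1/d},t). \tag{6}
$$
On a cell $B$ we have $\rho_B\le r+\tau\le2\rho_B$. Also $\lambda(B)\le C\rho_B^d$, and $\lambda(B)$ does not decrease when we move to a higher row.

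**Lemma 1.** *Let $B=I\times J$ be a cell, and write $h=h_B$.*

*(a) On $B$ we have $K(y,y')=K_I(x,x')K_J(r,r')$, where the factors are the polynomial projection kernels in $L^2(I,dx)$ and $L^2(J,w\,dr)$. Moreover,*
$$
K(y,y)\ge\frac1{\lambda(B)},\qquad\int_BK(y,y)\,d\lambda=L^2,\qquad\iint K_I^2=L,\qquad\iint(\partial_xK_I)^2\le\frac{CL^4}{h^2}.
$$

*(b) $|K|+h|\partial_xK|\le CL^C/\lambda(B)$ on $B\times B$.*

*(c) If $B$ meets $E_i$, then $\rho_B\le2\sqrt L\sigma_i$ and $\sup_B\varphi_i\le e^4\inf_B\varphi_i$. In addition, on $B$,*
$$
\xi_{ik}^2\le CL^{2-k}\sigma_i^{2k},\qquad|\Pi\varphi_i-\varphi_i|+h|\partial_x(\Pi\varphi_i-\varphi_i)|\le Cp^{-10}\varphi_i.
$$

**Proof.** (a) The polynomial space is a tensor product, has dimension $L^2$, and contains the constants. The last bound follows from the identities $\int_{-1}^1P_n^2=2/(2n+1)$ and $\int_{-1}^1(P_n')^2=n(n+1)$ for the Legendre polynomials.

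(b) Markov's inequality states that a polynomial $P$ of degree less than $L$ on an interval of length $h$ satisfies $\sup|P'|\le2L^2h^{-1}\sup|P|$. So a polynomial $P$ in our space has $|P|\ge\sup_B|P|/2$ on a subsquare of side $h/(8L^2)$. That subsquare has measure at least $(8L^2)^{-d}\lambda(B)$. Hence
$$
\sup_BP^2\le CL^{2d}\lambda(B)^{-1}\int_BP^2\,d\lambda.
$$
This bounds $K(y,y)$, and therefore $|K|$. Markov's inequality then bounds $\partial_xK$.

(c) We have $\rho_B\le\sqrt L\sigma_i+\tau\le2\sqrt L\sigma_i$, so $h\le2\sigma_i/\sqrt L$. Since $L\ge21$, it follows that $|y-(\theta_i,0)|\le1.14\sqrt L\sigma_i$ on $B$. This bounds $\xi_{ik}$. It also shows that $\log\varphi_i$ varies on $B$ by at most $1.14\cdot2\sqrt2<4$.

Let $y_0$ be the center of $B$. The entire function $z\mapsto\varphi_i(y_0+hz)/\varphi_i(y_0)$ is bounded by an absolute constant on the complex polydisc $|z_1|,|z_2|\le2$. Points of $B$ have $|z_1|,|z_2|\le1/2$. Truncate the Taylor series at degree $L-1$ in each variable. By Cauchy's estimates, the remainder $g$ in the resulting approximation of $\varphi_i$ satisfies $|g|+h|\partial_xg|\le CL4^{-L}\varphi_i(y_0)$ on $B$. Now use $\Pi\varphi_i-\varphi_i=\Pi g-g$, part (b), and $4^{-L}\le p^{-41}$. $\square$

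Let $A_i$ be the union of the cells that meet $E_i$. Put
$$
\varphi_i^\circ=\varphi_i1_{A_i},\qquad f^\circ=\sum_i\varphi_i^\circ,\qquad\pi_{iB}=\int_B\varphi_i^\circ\,d\lambda,\qquad n_B=\sum_i\pi_{iB}.
$$
By Lemma 1(c),
$$
e^{-4}\pi_{iB}\le\lambda(B)\varphi_i^\circ\le e^4\pi_{iB}\quad\text{on }B. \tag{7}
$$

**Lemma 2.** *We have*
$$
\sum_B\sum_i\frac{\sigma_i^{2k}\pi_{iB}}{1+n_B}\le CL^{5/2}\Psi_k^\tau,\qquad\sum_{B:\,n_B>0}\rho_B^{2k}\le CL^{2+k}\Psi_k^\tau.
$$

**Proof.** Fix an occupied box $Q$, and let $n_{QB}=\sum_{i\in Q}\pi_{iB}$. Consider the cells with $n_{QB}>0$ and $2^{-\ell-1}\sigma_Q<\rho_B\le2^{-\ell}\sigma_Q$. They exist only if $(4\sqrt L)^{-1}\le2^\ell\le\sigma_Q/\tau$. They lie in at most $CL$ rows, with at most $CL^{3/2}2^\ell$ of them in each row. Each has $n_{QB}\le CN_Q\sigma_Q^{-d}\lambda(B)\le CN_Q2^{-\ell d}$. By (6),
$$
\sum_B\frac{n_{QB}}{1+n_B}\le\sum_B\min(1,n_{QB})\le CL^{5/2}\psi_Q.
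$$
Similarly,
$$
\sum_{B:\,n_{QB}>0}\rho_B^{2k}\le CL^{5/2}\sigma_Q^{2k}\sum_{\ell:\,2^{-\ell}\le4\sqrt L}2^{-\ell(2k-1)}\le CL^{2+k}\sigma_Q^{2k}.
$$
Multiply the first bound by $\sigma_Q^{2k}$, and sum both bounds over $Q$. $\square$

**Lemma 3.** *Let $(U_j,I_j)$ be finitely many independent pairs, with $EU_j=0$, $EU_j^2<\infty$ and $I_j\in\{0,1\}$. Let $U=t+\sum_jU_j$ for a constant $t$, and let $Z=\sum_jI_j$. Then*
$$
E\frac{U^2}{(1+Z)^2}\le\frac{C\,EU^2}{(1+EZ)^2}.
$$

**Proof.** Put $n=EZ$ and $V=\sum_jEU_j^2$. The claim is immediate if $n\le1$. If $n>1$, then
$$
(1+Z)^{-2}\le4n^{-2}+16n^{-4}(Z-n)^4,\qquad E(Z-n)^4\le4n^2.
$$
It remains to show that $E[(\sum_jU_j)^2(Z-n)^4]\le CVn^2$. Expand the product. Terms in which some index occurs only once have mean zero. For $u\in\{0,1,2\}$ and $u+v\ge2$,
$$
\sum_jE|U_j|^u|I_j-EI_j|^v\le V^{u/2}n^{v/2},
$$
by the Cauchy–Schwarz inequality when $u=1$. So each partition of the six factors into blocks of size at least two contributes at most $Vn^2$. $\square$

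The next lemma shows that (2) is close to the best separable rule.

**Lemma 4.** *Let $\Delta_k=\sum_iE\{\hat u_{ik}(Y_i)-u_k(Y_i)\}^2$. Then $\Delta_1\le CL^8\Psi_1^\tau$ and $\Delta_2\le CL^5\Psi_2^\tau$.*

**Proof.** *Step 1: truncation.* Let $\Omega=\{Y_j\in A_j\text{ for all }j\}$. By (4), $P(\Omega^c)\le Cp^{-9}$.

The observation $Y_j$ contributes to $T_k\hat f_i(y)$ only if its row is not below that of $y$. In that case $\lambda(B(y))\le\lambda(B(Y_j))$. So Lemma 1(b) and the floor in $D_i$ give
$$
|\hat u_{ik}(y)|\le CL^C\sum_j(\sqrt{S_j}+\tau)^k.
$$
By (5) and the Cauchy–Schwarz inequality, the event $\Omega^c$ contributes at most $CL^Cp^3p^{-9/2}\sigma_*^{2k}\le C\sigma_*^{2k}$ to $\Delta_k$.

Define $\hat f_i^\circ,Z_i^\circ,D_i^\circ,\hat u_i^\circ$ as in Section 2, but discard every $Y_j\notin A_j$. These functions are independent of $Y_i$, and on $\Omega$ they agree with the original ones. Let $g^\circ=\sum_j\xi_{jk}\varphi_j^\circ$ and $u^\circ=g^\circ/f^\circ$, with $u^\circ=0$ where $f^\circ=0$. Then $(u^\circ)^2\le CL\sigma_*^{2k}$. Jensen's inequality gives
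$$
(u_k-u^\circ)^2\le f^{-1}\sum_j(\varphi_j-\varphi_j^\circ)(\xi_{jk}-u^\circ)^2.
$$
By (4) and the Cauchy–Schwarz inequality, $\int f^\circ(u_k-u^\circ)^2d\lambda\le C\sigma_*^{2k}$. Therefore
$$
\Delta_k\le C\sigma_*^{2k}+2\sum_i\int\varphi_i^\circ\,E(\hat u_i^\circ-u^\circ)^2\,d\lambda. \tag{8}
$$

*Step 2: the denominator.* Fix $y\in B$, and put $\omega(y)=\lambda(B)/(1+n_B)$. By (7), $f^\circ\omega\le C$. We have
$$
\hat u_i^\circ-u^\circ=\frac{(T_k\hat f_i^\circ-g^\circ)+u^\circ(f^\circ-D_i^\circ)}{D_i^\circ}.
$$
Since $f^\circ\ge e^{-4}n_B/\lambda(B)$,
$$
|f^\circ-D_i^\circ|\le|f^\circ-\hat f_i^\circ|+\frac{1+|Z_i^\circ-n_B|}{\lambda(B)}.
$$
Here $E(Z_i^\circ-n_B)^2\le1+n_B$. By (7), the variance of $\hat f_i^\circ(y)$ is at most $Cn_BK(y,y)/\lambda(B)$. By Lemma 1(c), its bias for $f^\circ$ is at most $\varphi_i^\circ+Cp^{-10}f^\circ\le C/\lambda(B)$. Also,
$$
1+EZ_i^\circ=1+n_B-\pi_{iB}\ge(1+n_B)/2.
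$$
Apply Lemma 3 with $Z=Z_i^\circ$ to each of $T_k\hat f_i^\circ-g^\circ$, $\hat f_i^\circ-f^\circ$ and $Z_i^\circ-n_B$. Using $K(y,y)\ge1/\lambda(B)$, we obtain
$$
E(\hat u_i^\circ-u^\circ)^2\le C\omega^2E(T_k\hat f_i^\circ-g^\circ)^2+C(u^\circ)^2\omega K(y,y). \tag{9}
$$

The mean of $T_k\hat f_i^\circ-g^\circ$ is $-\xi_{ik}\varphi_i^\circ+\sum_{j\ne i}\beta_j$, and its variance is at most $V$, where
$$
\beta_j=T_k\Pi\varphi_j^\circ-\xi_{jk}\varphi_j^\circ,\qquad V(y)=\int\{T_kK(\cdot,y')(y)\}^2f^\circ(y')\,\lambda(dy').
$$
Insert (9) into (8), and use the bounds $f^\circ(u^\circ)^2\le\sum_i\xi_{ik}^2\varphi_i^\circ$, $f^\circ\omega\le C$ and $\varphi_i^\circ\le CK(y,y)$. This gives
$$
\Delta_k\le C\sigma_*^{2k}+C\sum_i\int\xi_{ik}^2\varphi_i^\circ\,\omega K(y,y)\,d\lambda+Cp\sum_j\int\omega\beta_j^2\,d\lambda+C\int\omega V\,d\lambda. \tag{10}
$$
By (7) and Lemmas 1 and 2, the second term is at most
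$$
CL^{4-k}\sum_B\sum_i\frac{\sigma_i^{2k}\pi_{iB}}{1+n_B}\le CL^{13/2-k}\Psi_k^\tau. \tag{11}
$$

*Step 3: the bias.* Let $\Lambda_j(y)=\sigma_j^{-2}\int_r^\infty\varphi_j^\circ(x,t)\,t\,dt$. We have $t/h_{B(x,t)}\le2L$ and $\int_r^\infty\varphi_j(x,t)\,dt\le C\sigma_j\varphi_j(y)$. Hence Lemma 1(c) yields
$$
|T_k\Pi\varphi_j^\circ-\xi_{jk}\Lambda_j|\le CLp^{-10}\sigma_j^k\varphi_j.
$$
Next,
$$
|\Lambda_j-\varphi_j^\circ|\le\min(\varphi_j,\sigma_j^{-d}p^{-15}).
$$
For $y\notin A_j$, this follows from $0\le\Lambda_j\le\varphi_j$ and (4). For $y\in A_j$, the difference is at most $\sigma_j^{-2}\int_r^\infty(\varphi_j1_{E_j^c})(x,t)\,t\,dt$, and direct integration gives the bound.

Since $\varphi_j\le\sigma_j^{-d}$, it follows that
$$
\beta_j^2\le Cp^{-15}(\xi_{jk}^2+\sigma_j^{2k})\,\sigma_j^{-d}\varphi_j.
$$
As $\omega\le C(r+\tau)^d$ and $\tau\le\sigma_j$, the third term of (10) is at most $C\sigma_*^{2k}$.

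*Step 4: the variance.* Let $y=(x,r)\in B$. For $y'$ in a cell $B'=I'\times J'$ with $x\in I'$,
$$
T_kK(\cdot,y')(y)=\partial_x^{\,2-k}K_{I'}(x,x')\int_{J'}1\{t>r\}\,t\,K_{J'}(t,r')\,dt.
$$
The last integral is the projection of $t\mapsto1\{t>r\}t/w(t)$ in $L^2(J',w\,dt)$, evaluated at $r'$. Projections do not increase norms, so (7) gives
$$
V(y)\le C\int_r^\infty\frac{n_{B'}}{\lambda(B')}\,M_{B'}(x)\,\frac{t^2}{w(t)}\,dt,
$$
where now $B'=B(x,t)$ and $M_{B'}(x)=\int_{I'}\{\partial_x^{\,2-k}K_{I'}(x,x')\}^2dx'$.

We claim that $\omega(y)n_{B'}/\lambda(B')\le C$ for $t>r$. If $y\in A_j$, then $\varphi_j^\circ(x,t)\le\varphi_j^\circ(y)$. If $y\notin A_j$ and $B'\subset A_j$, then
$$
\varphi_j^\circ(x,t)\le\varphi_j(y)\le\sigma_j^{-d}p^{-15},\qquad\lambda(B)\le\lambda(B')\le CL^{d/2}\sigma_j^d.
$$
Summing over $j$ gives $f^\circ(x,t)\le f^\circ(y)+C/\lambda(B)\le C/\omega(y)$. The claim follows from (7).

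Now integrate over $r$ first, using $\int_0^tw(r)\,dr=tw(t)/m$. By Lemmas 1(a) and 2,
$$
\int\omega V\,d\lambda\le C\sum_{B':\,n_{B'}>0}h_{B'}\rho_{B'}^3\int_{I'}M_{B'}(x)\,dx\le CL^{5(2-k)}\sum_{B':\,n_{B'}>0}\rho_{B'}^{2k}\le CL^{12-4k}\Psi_k^\tau.
$$
Together with (10), (11) and Step 3, this proves the lemma. $\square$

To compare the two oracles we use their Bayesian description, as in Greenshtein and Ritov (2009). Assign the parameters to the coordinates by a uniformly random permutation. An equivariant estimator then has Bayes risk equal to its risk at $\boldsymbol\eta$. The posterior mean given all the data is equivariant, so it attains $R^{eq}$. The posterior mean of each parameter given only its own observation is $\boldsymbol\eta^{sep}$. By orthogonality, since $\hat{\boldsymbol\eta}$ is equivariant,
$$
R_{k,p}(\boldsymbol\eta,\hat{\boldsymbol\eta})-R_k^{eq}\le2\Delta_k/p+2(R_k^{sep}-R_k^{eq}). \tag{12}
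$$

The next proof hides one observation among others whose laws share a common component. This device comes from work on privacy amplification by shuffling (Balle et al., 2019; Feldman, McMillan and Talwar, 2021). The integrals $\int\varphi_i\varphi_j/f$ in the proof form the overlap matrix of Han and Niles-Weed (2024).

**Lemma 5.** *We have $p(R_k^{sep}-R_k^{eq})\le CL^{6-k}\Psi_k^\tau$.*

**Proof.** *Step 1: reduction to Hellinger distances.* Given that the first observation is $y$, its label is $i$ with probability $\alpha_i=\varphi_i(y)/f(y)$. Given this label, the other observations have the density $P_i$ of $(Y_l)_{l\ne i}$ in random order. The posterior variance of the $k$th parameter component given $y$ is
$$
\tfrac12\sum_{i,j}\alpha_i\alpha_j(\eta_{ik}-\eta_{jk})^2.
$$
The expected posterior variance after seeing the other observations is the same sum, with the $(i,j)$ term multiplied by
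$$
\int\frac{P_iP_j}{\sum_l\alpha_lP_l}\ge\Big(\int\sqrt{P_iP_j}\Big)^2\ge1-H^2(P_i,P_j).
$$
Here $H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$. The first observation has density $f/p$, so
$$
p(R_k^{sep}-R_k^{eq})\le\frac12\sum_{i\ne j}(\eta_{ik}-\eta_{jk})^2H^2(P_i,P_j)\int\frac{\varphi_i\varphi_j}f\,d\lambda. \tag{13}
$$

Note that $\eta_{ik}-\eta_{jk}=\xi_{ik}(y)-\xi_{jk}(y)$. By the Cauchy–Schwarz inequality, (4) and (5),
$$
\sum_{i,j}\int_{E_i^c}(\xi_{ik}^2+\xi_{jk}^2)\frac{\varphi_i\varphi_j}f\,d\lambda\le C(p^{-9})^{1/2}(p\sigma_*^{4k})^{1/2}.
$$
We may therefore restrict each integral in (13) to $E_i\cap E_j$, at a total cost of $C\sigma_*^{2k}$.

*Step 2: bounding the Hellinger distances.* Cut each box into $\lceil\sqrt L\rceil$ equal parts in $\theta$ and $L$ equal parts in $\sigma$. A *group* $G$ is the set of indices in one occupied piece. For $i,l\in G$ we have $|\log\varphi_i-\log\varphi_l|\le C$ on $E_i$. Define
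$$
\varphi_G=\min_{l\in G}\varphi_l,\qquad F_G=\sum_{i\in G}\varphi_i1_{E_i},\qquad O_{GG'}=\int\min(F_G,F_{G'})\,d\lambda.
$$
Then $\varphi_i1_{E_i}\le C\varphi_G$ for $i\in G$, and so $F_G\le C|G|\varphi_G$. We claim that, if $O_{GG'}>0$,
$$
H^2(P_i,P_j)\le C/O_{GG'}\qquad\text{for }i\in G,\ j\in G',\ i\ne j. \tag{14}
$$

For a probability density $\mu$, let $\mathcal M(\mu)$ be the law of $(Y_l)_{l\ne i,j}$ together with one independent draw from $\mu$, in random order. Thus $P_j=\mathcal M(\varphi_i)$ and $P_i=\mathcal M(\varphi_j)$.

Put $q=\int\varphi_G\,d\lambda$ and $\nu_G=\varphi_G/q$. Generate each $Y_l$, $l\in G\setminus\{i,j\}$, from $\nu_G$ with probability $q$ and from the residual law otherwise. The number $Z$ of draws from $\nu_G$ is binomial with parameters $n=|G\setminus\{i,j\}|$ and $q$.

Reveal which indices were drawn from $\nu_G$, and reveal all the other $Y_l$, $l\ne i,j$. There remain $Z+1$ points in random order, including the extra draw. Their likelihood ratio, for $\mu$ against $\nu_G$, is the average of $\mu/\nu_G$ over these points. Given $Z$, its variance under $\nu_G$ is at most $(Z+1)^{-1}\int\mu^2/\nu_G\,d\lambda$.

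We have $E(Z+1)^{-1}\le1/\{q(n+1)\}$ and $n+1\ge|G|/2$. The squared Hellinger distance is at most the $\chi^2$ divergence, and it does not increase under randomized maps. Hence
$$
H^2(\mathcal M(\mu),\mathcal M(\nu_G))\le\frac2{|G|}\int\frac{\mu^2}{\varphi_G}\,d\lambda. \tag{15}
$$

Let $\mu_i$ be $\varphi_i$ conditioned on $E_i$, and let $\mu_0=\min(F_G,F_{G'})/O_{GG'}$. The right side of (15) is at most $C/|G|$ for $\mu=\mu_i$, and at most $C/O_{GG'}$ for $\mu=\mu_0$. By (4), $H^2(\mathcal M(\varphi_i),\mathcal M(\mu_i))\le Cp^{-10}$. The same bounds hold with $j$ and $G'$ in place of $i$ and $G$. Since $O_{GG'}\le\min(|G|,|G'|)\le p$, the triangle inequality along the chain
$$
\varphi_i,\ \mu_i,\ \nu_G,\ \mu_0,\ \nu_{G'},\ \mu_j,\ \varphi_j
$$
proves (14).

*Step 3: summation.* Let $G$ and $G'$ lie in boxes $Q$ and $Q'$. By symmetry, assume $\sigma_{Q'}=2^{-\ell}\sigma_Q$ with $\ell\ge0$. If $E_i$ meets $E_j$, then $(\eta_{ik}-\eta_{jk})^2\le4L^{2-k}\sigma_Q^{2k}$. Also $\int F_GF_{G'}/f\,d\lambda\le O_{GG'}$. By (14) and $H^2\le2$, the pair $(G,G')$ contributes at most
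$$
CL^{2-k}\sigma_Q^{2k}\min(1,O_{GG'})
$$
to the restricted sum.

The box $Q$ contains at most $CL^{3/2}$ groups. For each of them, at most $CL^22^\ell$ groups $G'$ at level $\ell$ have $O_{GG'}>0$, and necessarily $2^\ell\le\sigma_Q/\tau$. Bounding $F_G$ by its supremum on the support of $F_{G'}$ gives $O_{GG'}\le CN_Q(\sqrt L2^{-\ell})^d$. By (6), the total contribution of $Q$ is at most
$$
CL^{2-k}\sigma_Q^{2k}\cdot L^{3/2}\cdot L^2\cdot\sqrt L\,\psi_Q=CL^{6-k}\sigma_Q^{2k}\psi_Q.
$$
Summing over $Q$ completes the proof. $\square$

**Proof of Theorem 1.** Combine (12) with Lemmas 4 and 5, and note that $L\le C\log p$. $\square$

From now on $\tau=0$. We bound the compound regret from below by drawing the parameters independently from a prior, a standard reduction also used by Polyanskiy and Wu (2021).

**Lemma 6.** *There are constants $C_0,c>0$, depending only on $m$, with the following property. Let $\mathcal Q$ be a family of occupied boxes of a common scale $\sigma$, each with $N_Q\le\bar N$. Suppose that their $\theta$-intervals are at least $2D\sigma$ apart, where $D=C_0\sqrt{\log(2\bar N)}$. Then*
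$$
\underline{\mathcal R}(\mathcal N(\boldsymbol\eta))\ge\frac cp(\sigma^2+\sigma^4)\sum_{Q\in\mathcal Q}N_Q^{1/d}.
$$

**Proof.** *Step 1: one box.* After translation and rescaling, let $Q=[0,1)\times(1/2,1]$ and $N=N_Q$. Every pair $(\theta',\sigma')\in[0,1]\times(0,2]$ is allowed for each of these $N$ coordinates.

Put $s=N^{-1/d}$, and draw the $N$ pairs independently as follows. With probability $1-s^m/2$, take the atom $(0,2)$. Otherwise take $\sigma'=s$ and $\theta'$ uniform on $[1/2,1]$.

For a generic draw, let $z$ be the $k$th component of $(\theta',\sigma'^2)$, and let $\varphi$ be its sampling density. Let $\delta_0(y)=E[z\varphi(y)]/E\varphi(y)$ be the Bayes rule, and put $v=(z-\delta_0(y))\varphi(y)$. Then $Ev=0$.

Write $A=\sum_{i\le N}v_i$ and $F=\sum_{i\le N}\varphi_i$. Completing the square shows that the total Bayes risk exceeds the expected total risk of the best separable rule for these $N$ coordinates by
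$$
\int E(A^2/F)\,d\lambda. \tag{16}
$$
Independence and $Ev=0$ give
$$
EA^2=N\,Ev^2,\qquad E(A^2F)\le N\,Ev^2\,(\sup\varphi+NE\varphi).
$$
Here $\sup\varphi\le s^{-d}=N$. By the Cauchy–Schwarz inequality,
$$
E(A^2/F)\ge\frac{(EA^2)^2}{E(A^2F)}\ge\frac{Ev^2}{1+E\varphi}. \tag{17}
$$

Now let $y\in[1/2,1]\times(0,s]$. The contribution of the atom to $E\varphi(y)$ lies between two positive constants. The same holds for the contribution of the uniform part, which is
$$
s^{-1}e^{-r^2/(2s^2)}\int_{1/2}^1e^{-(x-t)^2/(2s^2)}\,dt.
$$
The values of $z$ in the uniform part all lie on one side of its value at the atom, at distance at least $1/2$. So $\delta_0(y)$ differs from the value at the atom by at least $c$. Since $Ev=0$, it follows that $E[|v|;\sigma'=s]\ge c$.

Because $|z-\delta_0|\le4$, the draws with $|\theta'-x|>C_1s$ contribute at most half of this lower bound when $C_1$ is large. The event $\{\sigma'=s,\ |\theta'-x|\le C_1s\}$ has probability at most $Cs^{m+1}=C/N$. Another use of the Cauchy–Schwarz inequality gives $Ev^2\ge cN$.

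The set of $y$ under consideration has measure $cs^m$. By (17), the quantity (16) is at least $cNs^m=cN^{1/d}$. On the original scale this bound is $c\sigma^{2k}N^{1/d}$.

*Step 2: several boxes.* Use this prior independently in every $Q\in\mathcal Q$. For all other coordinates set $\theta_i'=\theta_i$ and $\sigma_i'=\zeta$, where $\zeta$ is small. The prior is supported on $\mathcal N(\boldsymbol\eta)$. Because it is a product, every estimator has total Bayes risk at least the sum of the Bayes risks in the separate boxes.

Given the parameters, construct a separable rule as follows. If $r^2>\zeta$ and $x$ is at distance less than $D\sigma$ from the $\theta$-interval of some $Q\in\mathcal Q$, use the best separable rule for the coordinates of $Q$. Otherwise output $(x,0)$. This rule moves $x$ by at most $(D+1)\sigma$, and its variance estimate lies in $[0,4\sigma^2]$.

As $\zeta\downarrow0$, the risk of the coordinates outside $\mathcal Q$ tends to zero, uniformly over the prior. For a coordinate in $Q$, the rule differs from the best rule for $Q$ only if $S_i\le\zeta$ or $|X_i-\theta_i'|\ge D\sigma$. Since $\sigma_i'\le2\sigma$, the extra risk in component $k$ is at most $C\sigma^{2k}e^{-D^2/16}+o(1)$.

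For $C_0\ge4$ we have $\bar Ne^{-D^2/16}\le2^{-C_0^2/16}$. So, for large $C_0$, the extra risk in each box is at most half of the bound from Step 1, plus $o(1)$. Let $\zeta\downarrow0$, and sum over $Q$ and $k$. $\square$

**Proof of Theorem 2.** For the upper bound, let $\boldsymbol\eta'\in\mathcal N(\boldsymbol\eta)$. The coordinates of a box $Q$ move to boxes of scales $2^{-\ell}\sigma_Q$ with $\ell\ge-2$. At most $C2^\ell$ boxes of each such scale can be reached. Since $t\mapsto t^{1/d}$ is subadditive,
$$
\Psi_k^0(\boldsymbol\eta')\le C\sum_Q\sum_{\ell\ge-2}2^\ell(2^{-\ell}\sigma_Q)^{2k}N_Q^{1/d}\le C\Psi_k^0(\boldsymbol\eta).
$$
Now apply Theorem 1.

For the lower bound, the boxes with $\sigma_Q<\sigma_*/p$ contribute at most $(\sigma_*^2+\sigma_*^4)/p\le\Psi/2$ to $\Psi$. The other occupied boxes have at most $C\log p$ distinct scales. Take $\bar N=p$, and split the boxes of each scale according to their position modulo $\lceil2D\rceil+1$. This produces at most $C(\log p)^{3/2}$ families to which Lemma 6 applies. Choose the family that contributes most to $\Psi$. $\square$

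**Proof of Theorem 3.** *Upper bounds.* By Theorem 1, it suffices to prove
$$
\sup_{\boldsymbol\eta\in\Theta}\Psi(\boldsymbol\eta)\le Cp^{1-\gamma}\log p. \tag{18}
$$
Let $W(\theta,\sigma)$ be the function whose average is bounded by $M$, and put $W_Q=1+\inf_QW$. Then $\sum_QN_QW_Q\le(1+M)p$. If $0<\gamma\le m/d$, then $N_Q^{1/d}\le N_Q^{1-\gamma}$. With $q=(1-\gamma)/\gamma$, Hölder's inequality gives
$$
\Psi\le Cp^{1-\gamma}\Big\{\sum_{Q:\,N_Q>0}(\sigma_Q^2+\sigma_Q^4)^{1/\gamma}W_Q^{-q}\Big\}^\gamma. \tag{19}
$$

In (i) we may assume $a\le b$, because $\Theta_p(a,b,M)\subset\Theta_p(b,b,M+1)$ when $a>b$. The stated $\gamma$ is less than $a/(a+1)$, so $aq>1$. A scale $\sigma\le1$ contributes at most
$$
C\sigma^{2/\gamma}\sum_{l\ge0}\{1+(l\sigma)^a\}^{-q}\le C\sigma^{2/\gamma-1}
$$
to the sum in (19). These bounds are summable over dyadic scales. A scale $\sigma>1$ contributes at most
$$
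C\sigma^{4/\gamma}\sum_{l\ge0}\{\sigma^b+(l\sigma)^a\}^{-q}\le C\sigma^{4/\gamma+b/a-1-bq}\le C,
$$
since $\gamma\le a(b-4)/(ab+b-a)$. Only $O(\log p)$ scales above 1 can be occupied. This proves (18) in case (i).

In (ii), the exponent $4\bar a/(7\bar a+8)$ follows from (i) with $b=8$, because it is at most $1/2\le m/d$. For the exponent $2/5$, use (19) with $q=3/2$. The scales $\sigma\le1$ are treated as before. A scale $\sigma>1$ contributes at most
$$
C\sigma^{10}\sum_{l\ge0}(\sigma^8+l^2\sigma^4)^{-3/2}\le C.
$$

*Lower bounds.* We use three constructions.

First, give all $p$ coordinates mean 0 and standard deviation $\sigma$, a sufficiently small fixed power of two. The neighborhood of this vector lies in $\Theta$. Lemma 6 with one box gives the bound $cp^{-m/(m+1)}$.

Second, let $n=\lceil p^u\rceil$, and let $\sigma$ be the largest power of two not exceeding $c_1p^v$. Give $n$ coordinates standard deviation $\sigma$ and means $D_0l\sigma$, $l=0,\dots,n-1$, where $D_0$ is a large fixed integer. Give the remaining coordinates mean zero and a sufficiently small variance. Lemma 6 with $\bar N=1$ gives the bound $cp^{u+4v-1}$, provided that the neighborhood lies in $\Theta$.

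For small $c_1$, this inclusion holds in (i) if
$$
u+bv\le1,\qquad u+a(u+v)\le1.
$$
In (ii) it holds if these inequalities are true with $a=2+\delta$ and $b=8$, and in addition $3u+4v\le1$.

In (i) with $a\le b$, choose
$$
u=\frac{b-a}{ab+b-a},\qquad v=\frac a{ab+b-a},
$$
so that $1-u-4v=a(b-4)/(ab+b-a)$. In (ii) with $8/3\le a\le8$, the same choice works, because $3u+4v=(24+a)/(7a+8)\le1$. In (ii) with $a\le8/3$, choose $u=1/5$ and $v=1/10$, which gives $cp^{-2/5}$.

Third, set all means to zero and $\sigma_2=\dots=\sigma_p=\zeta$. Let $\sigma_1$ equal $\sigma$ or $2\sigma$ with equal probabilities, where $\sigma=c_1p^{1/b}$. By scaling, the Bayes risk for $\sigma_1^2$ is $c\sigma^4$. The separable rule $(0,\sigma_1^21\{S_i>\zeta\})$ has risk tending to zero as $\zeta\downarrow0$. This gives the bound $cp^{4/b-1}$. It covers $a>b$ in (i), $2+\delta>8$ in (ii), and the assertion for $b=4$.

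Finally, take $\sigma_i=1/4$ and $\theta_i=D_0i$ for all $i$. Lemma 6 with $\bar N=1$ gives a positive constant lower bound on $\{\max_i\sigma_i\le1\}$. $\square$

**Proof of Theorem 4.** We may assume $b\le8$. Put $q=b/4\in(1,2]$. By (18) and Lemmas 4 and 5,
$$
(\Delta_1+\Delta_2)/p\to0,\qquad R^{sep}-R^{eq}\to0.
$$
Both $R^{sep}$ and $R^{lin}$ are bounded, since they are at most the risk of the rule $(X_i,S_i/m)$.

We use the inequality of von Bahr and Esseen (1965): for independent centered variables $U_i$ and $1\le q\le2$, one has $E|\sum_iU_i|^q\le2\sum_iE|U_i|^q$. The loss of $\boldsymbol\eta^{sep}$ is an average of independent terms. By (5), their $q$th moments are bounded on average. Hence $E|l_p(\boldsymbol\eta,\boldsymbol\eta^{sep})-R^{sep}|\to0$. Also, by the Cauchy–Schwarz inequality,
$$
E|l_p(\boldsymbol\eta,\hat{\boldsymbol\eta})-l_p(\boldsymbol\eta,\boldsymbol\eta^{sep})|\le\frac{\Delta_1+\Delta_2}p+2\Big(R^{sep}\,\frac{\Delta_1+\Delta_2}p\Big)^{1/2}\to0.
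$$
This proves the first limit.

For the second limit, fix $k$ and write $\|x\|^2=p^{-1}\sum_ix_i^2$. Let $e_i=X_i-\theta_i$ if $k=1$, and $e_i=S_i/m-\sigma_i^2$ if $k=2$. Put $v^2=E\|e\|^2$. Let $P$ be the orthogonal projection onto the span of $(1,\dots,1)$ and $(\eta_{ik})_{i\le p}$.

The error vector of a rule (3) is $te+z$, where $t\in[0,1]$ and $Pz=z$. For fixed coefficients its risk is $t^2v^2+\|z\|^2$. Let $R_k^{lin}$ be the infimum of these risks. Simultaneously for all coefficients,
$$
\|te+z\|\ge(t^2\|e-Pe\|^2+\|z\|^2)^{1/2}-\|Pe\|\ge(R_k^{lin})^{1/2}-W,
$$
where $W=\big|\|e\|-v\big|+2\|Pe\|$.

The von Bahr–Esseen inequality gives $E(\|e\|-v)^2\le E\big|\|e\|^2-v^2\big|\to0$. Since $P$ has rank at most two,
$$
E\|Pe\|^2\le2p^{-1}\max_i\operatorname{Var}(e_i)\le Cp^{4/b-1}\to0.
$$
So $EW^2\to0$. The smallest realized loss in component $k$ is at least $R_k^{lin}-2W(R_k^{lin})^{1/2}$. Summing over $k$ proves the second limit. The final assertion follows from $R^{eq}\le R^{lin}$. $\square$

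## REFERENCES

Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *Advances in Cryptology, CRYPTO 2019*.

Brown, L. D. and Greenshtein, E. (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *The Annals of Statistics*, **37**, 1685-1704.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Feldman, V., McMillan, A. and Talwar, K. (2021). Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. *62nd IEEE Symposium on Foundations of Computer Science*.

Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *Optimality: The Third Erich L. Lehmann Symposium*, 266-275.

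Gu, J. and Koenker, R. (2017). Empirical Bayesball remixed: empirical Bayes methods for longitudinal data. *Journal of Applied Econometrics*, **32**, 575-599.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Ho, S. C. (2025). Large-scale estimation under unknown heteroskedasticity. arXiv:2507.02293, version of June 2026.

James, W. and Stein, C. M. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 361-379.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *The Annals of Statistics*, **37**, 1647-1684.

Jing, B.-Y., Li, Z., Pan, G. and Zhou, W. (2016). On SURE-type double shrinkage estimation. *Journal of the American Statistical Association*, **111**, 1696-1704.

Kwon, Y. and Zhao, Z. (2023). On F-modelling-based empirical Bayes estimation of variances. *Biometrika*, **110**, 69-81.

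Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 131-148.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, **36**, 299-303.

Xie, X., Kou, S. C. and Brown, L. D. (2012). SURE estimates for a heteroscedastic hierarchical model. *Journal of the American Statistical Association*, **107**, 1465-1479.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statistica Sinica*, **7**, 181-193.

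Zhao, Z. and Sugasawa, S. (2026). Nonparametric f-modeling for empirical Bayes inference with unequal and unknown variances. arXiv:2604.21865.
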